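\documentclass[11pt]{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Strategy of Experts Who Know When the News Will Break}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A price follows a Gaussian random walk for $T$ periods, and an expert is paid by the logarithmic market scoring rule for predicting its endpoint. Each step has a component, of variance share $q$, about which he is informed. Ban, Azar and Mansour showed that an expert who knows the sum of the remaining components should always announce his belief. He then earns a fraction $q$ of the available score, which is about $\frac12\log T$.

We ask what happens if he also knows the next $h$ components individually. This tells him when his information will become public, and nothing more about the outcome. We determine his optimal share for every $h$ and $q$. One period of foresight raises it from $q$ to $4q(1-q)$ if $q\le\frac12$, and to $1$ otherwise. An expert of any positive quality, given enough foresight, collects all but a constant amount of the available score, whatever updating rule the market uses. As $q\to0$, the foresight required is $\exp((\pi^2/2+o(1))/\sqrt q)$, and unlimited foresight leaves the market $(1+o(1))\pi^2/(8\sqrt q)$ in total.
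\end{abstract}

\section{Introduction}

Two analysts follow a company. They always agree on the distribution of its annual earnings, and both are better informed than the market. The second also knows how much of their common information will come out tomorrow, how much the day after, and so on. They are paid only for improving the public forecast of the annual figure. Is the second analyst's extra knowledge worth anything?

We study this question in the model of Ban, Azar and Mansour \cite{BAM}. We find that knowing the timing can be worth so much that the analyst's quality drops out of the leading term of his reward.

\subsection{Quality and Foresight}

In \cite{BAM}, the price $t$ periods before delivery differs from the outcome by $Z_1+\dots+Z_t$. Each step is a sum $Z_i=A_i+B_i$ of independent normal variables with variances $q$ and $1-q$. An expert of \emph{quality} $q$ is described as knowing the $A$-part of every step. His formal signal, however, gives him only the total $A_1+\dots+A_t$.

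The distinction looks harmless, because the total is a sufficient statistic for the outcome. To examine it, we say that the expert has \emph{foresight} $h$ if he knows the total and also the next $h$ summands $A_t,\dots,A_{t-h+1}$. The formal model of \cite{BAM} is $h=0$, and the literal reading of its description is $h=\infty$.

\subsection{The Expert's Dilemma}

The public forecast improves when the expert speaks and when the price moves. The two kinds of improvement add up to a fixed amount, and the expert is paid only for the first. He would therefore like price moves to teach the market as little as possible.

\begin{example}\label{ex}
Let $q=\frac12$ and $h=1$, and let the game start with $9$ periods to go. Suppose the expert announces the distribution of the outcome conditional on $m=A_1+\dots+A_8+4A_9$. Then
\[
\Cov(Z_1+\dots+Z_9,\;Z_9\mid m)=1-\frac{6\cdot 2}{12}=0 .
\]
The prediction is calibrated, so the market should adopt it. Once it has done so, the next price move is independent of the outcome.
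\end{example}

It is not clear that this can be repeated. Each message leaks information, the market remembers all of them, and the expert needs undisclosed information to compose the next one. The dilemma is how to use up his private information no faster than it is replenished.

\subsection{Summary of Results}

Let $V_h(T)$ be the expected reward that the expert can guarantee over $T$ periods against every updating rule of the market. It is also his reward in any equilibrium. It is at most $\frac12\log\frac{T}{1-q}$, and $V_0(T)=\frac q2\log T+O(1)$ is the reward found in \cite{BAM}. We prove the following.

\begin{enumerate}
\item For every finite $h$, $V_h(T)=(\frac12\rho_h(q)+o(1))\log T$, where the expert's share is
\[
\rho_h(q)=\sin^2\min\Bigl\{\frac\pi2,\ \arcsin\sqrt q+\Theta_h(q)\Bigr\}
\]
and $\Theta_h(q)$ is the maximum of an explicit angle over a convex set of $h\times h$ matrices. In particular $\rho_1(q)=4q(1-q)$ for $q\le\frac12$, and $\rho_1(q)=1$ for $q\ge\frac12$. Truth-telling is not an equilibrium for any $h\ge1$ and large $T$ (Theorem~\ref{thm:share} and Corollary~\ref{cor:one}).

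\item As $q\to0$, uniformly in $h$,
\[
\rho_h(q)=(1+o(1))\sin^2\min\Bigl\{\frac\pi2,\ (1+\Lambda_h)\sqrt q\Bigr\},
\qquad \Lambda_h=\sum_{j=0}^{h-1}\frac1{16^{j}}\binom{2j}{j}^2 .
\]
The $\Lambda_h$ are Landau's constants from the theory of bounded analytic functions. The least foresight with $\rho_h(q)=1$ is $\exp((\pi^2/2+o(1))/\sqrt q)$ (Theorem~\ref{thm:low}).

\item For every $q\in(0,1)$, $V_\infty(T)=\frac12\log\frac T{1-q}-C(q)+o(1)$ with $C(q)$ finite. As $q\to0$, $C(q)\sim\pi^2/(8\sqrt q)$ (Theorem~\ref{thm:infinite}).
\end{enumerate}

The upper bounds hold for all strategies, including non-linear and randomized ones with non-Gaussian predictions.

\subsection{Related Literature}

Market scoring rules are due to Hanson \cite{Hanson}. The random-walk model was introduced in \cite{ABM} for a single prediction, and solved for repeated predictions in \cite{BAM}, which is the work closest to ours.

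Chen et al.\ \cite{Chen} and Chen and Waggoner \cite{CW} identify information structures in which traders reveal everything at once, and others in which they bluff or delay. Ban \cite{Ban} determines when truth-telling is optimal in the three-move ``Alice--Bob--Alice'' game with scalar, jointly normal signals, and shows that joint normality alone is not enough. For three moves and finite signal spaces, Kong and Schoenebeck \cite{KS} and Anunrojwong, Chen, Waggoner and Xu \cite{ACWX} give algorithms for optimal partial disclosure. The latter also use the constant-sum structure to show that commitment is unnecessary. Our Proposition~\ref{prop:take} is their argument, applied to many periods. We know of no earlier determination of the long-horizon value of such a market when private information keeps arriving and partial disclosure is optimal. In a different setting, that of insider trading, Foucault, Hombert and Ro\c{s}u \cite{FHR} study a speculator who sees news slightly ahead of the market.

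Several of our tools are borrowed. Using the posterior covariance as the decision variable is standard in Gaussian persuasion with quadratic payoffs \cite{Tamura,SAB}. Our payoff is instead a sum of conditional mutual informations, a dynamic relative of the intrinsic information of Maurer and Wolf \cite{MW}. To reduce it to covariances we combine the chain-rule inequality behind the additivity of squashed entanglement \cite{ChW} with a rotation of independent copies, as in Geng and Nair \cite{GN}. The estimates for small $q$ use Landau's coefficient theorem \cite{Landau} and the elementary half of Nehari's theorem \cite{Nehari}.

\subsection{Paper Organization}

Section~\ref{sec:model} defines the game, and Section~\ref{sec:prelim} reduces it to a problem about covariance matrices. Section~\ref{sec:finite} treats finite foresight. Section~\ref{sec:low} treats low quality and unlimited foresight. Section~\ref{sec:disc} concludes.

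\section{Model}\label{sec:model}

\subsection{Market and Expert Information}

Fix $q\in(0,1)$, and write $b=1-q$ and $\alpha=\arcsin\sqrt q$. As in \cite{BAM}, time counts down from $T$ to $0$. The variables $A_i\sim N(0,q)$ and $B_i\sim N(0,b)$, for $1\le i\le T$, are independent. Put
\[
Z_i=A_i+B_i,\qquad U_t=\sum_{i\le t}Z_i,\qquad X_t=X_0+U_t,\qquad Y_t=X_0+\sum_{i\le t}B_i .
\]
Here $X_0$ is the outcome, $X_t$ is the public signal (the price), and $Y_t$ is the expert's signal. We express the flat prior of \cite{BAM} by taking $X_T$ to be a known constant. The step $Z_t$ becomes public between times $t$ and $t-1$.

The information $\Ex_t$ of an expert with foresight $h\in\{0,1,\dots,\infty\}$ is generated by
\begin{itemize}
\item the signals $X_s,Y_s$ for $s\ge t$;
\item the components $A_i$ for $i>t-h$;
\item private randomness, independent of all steps.
\end{itemize}
The variables $B_1,\dots,B_t$ are independent of $\Ex_t$. So the expert's distribution for the outcome is $N(Y_t,bt)$, whatever $h$ is.

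\subsection{Predictions and the Expert's Goal}

At each time $t=T,\dots,1$ the market posts a density $f_{t-}$ for the outcome. The first is that of $N(X_T,T)$. The others are chosen by an \emph{updating rule}, which may be any measurable function of the prices and predictions seen so far. The expert then posts an $\Ex_t$-measurable density $f_{t+}$, and may stay silent by posting $f_{t-}$. His reward is
\[
W=\sum_{t=1}^T\log\frac{f_{t+}(X_0)}{f_{t-}(X_0)} .
\]
We study\footnote{No expected log score can be $+\infty$. If one of the expert's own expected log scores is $-\infty$, we set $\E[W]=-\infty$.}
\[
V_h(T)=\sup_{\text{expert strategies}}\ \inf_{\text{updating rules}}\ \E[W].
\]
An \emph{equilibrium} consists of a strategy and an updating rule such that the strategy is a best response to the rule, and the rule almost surely posts the Bayesian posterior under that strategy.

\section{Preliminaries}\label{sec:prelim}

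\subsection{Notation}

Logarithms are natural, and $H$ and $I(\cdot\,;\cdot)$ denote differential entropy and mutual information. Vectors and matrices are indexed from $0$. We write $\one$ for the all-ones vector, $\oplus$ for the block-diagonal sum, and $\succeq$ for the positive semidefinite order.

\subsection{The Market's Take}

A \emph{policy} $\F$ is a sequence of $\sigma$-fields $\F_T\subseteq\dots\subseteq\F_1$ with $\F_t\subseteq\Ex_t$, where $\F_t$ is generated by $Z_T,\dots,Z_{t+1}$ and by arbitrary messages sent at times $T,\dots,t$. Let $\F_{t-}=\F_{t+1}\vee\sigma(Z_{t+1})$, with $\F_{T-}$ trivial. The \emph{market's take} is
\begin{equation}\label{eq:take}
G(\F)=\sum_{t=2}^T I(U_t;Z_t\mid\F_t)=\sum_{t=2}^T\bigl[H(X_0\mid\F_t)-H(X_0\mid\F_{(t-1)-})\bigr].
\end{equation}
Let $G_h(T)$ be its infimum over policies. For every policy,
\[
\tfrac12\log(2\pi e\,bt)\le H(X_0\mid\F_t)\le H(X_0\mid\F_{t-})\le\tfrac12\log(2\pi e\,t).
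\]
Hence the terms of \eqref{eq:take} with $t\le n$ add up to at most $\frac12\log(n/b)$.

\begin{proposition}\label{prop:take}
$V_h(T)=\frac12\log(T/b)-G_h(T)$. This is also the expert's expected reward in every equilibrium.
\end{proposition}

\begin{proof}
For any policy,
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\bigl[H(X_0\mid\F_{t-})-H(X_0\mid\F_t)\bigr]=H(X_0)-H(X_0\mid\F_1)-G(\F)\le\tfrac12\log\frac Tb-G(\F).
\end{equation}
Equality holds if the last message includes $Y_1$, and adding $Y_1$ to it does not change $G(\F)$.

Given such a policy, let the expert compute its messages privately and post the conditional density of $X_0$ given $\F_t$. Under any updating rule $f_{t-}$ is $\F_{t-}$-measurable, so $\E\log f_{t-}(X_0)\le-H(X_0\mid\F_{t-})$. He therefore earns at least the left side of \eqref{eq:telescope}.

Conversely, take any strategy and let the market be Bayesian for it. Let $\F$ be the policy whose messages are the predictions. Then $\E\log f_{t-}(X_0)=-H(X_0\mid\F_{t-})$ and $\E\log f_{t+}(X_0)\le-H(X_0\mid\F_t)$, so he earns at most the left side of \eqref{eq:telescope}. This proves the formula.

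In an equilibrium the market is Bayesian, so the expert earns at most $V_h(T)$. He best-responds, so he earns at least $V_h(T)$.
\qed
\end{proof}

\subsection{Market Effect of a Gaussian Message}

Call a message \emph{Gaussian} if it is linear in the steps and in independent normal noise. The next lemma is standard.

\begin{lemma}\label{lem:message}
Suppose all messages before time $t$ are Gaussian. Let $\xi$ be a vector of linear combinations of $Z_1,\dots,Z_t$, and suppose that the vector $\xi^A$ of the same combinations of $A_1,\dots,A_t$ is $\Ex_t$-measurable. If
\[
b\Cov(\xi)\preceq\Gamma\preceq\Cov(\xi\mid\F_{t-}),
\]
then a Gaussian message depending only on $\xi^A$ and fresh noise achieves $\Cov(\xi\mid\F_t)=\Gamma$.

For $t<T$, the upper condition holds whenever $\Cov\bigl((Z_{t+1},\,\xi+cZ_{t+1})\mid\F_{t+1}\bigr)\succeq0\oplus\Gamma$ for some constant vector $c$.
\end{lemma}

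\begin{proof}
The vector $\xi-\xi^A$ is independent of $\Ex_t$ and has covariance $b\Cov(\xi)$. So we must lower the conditional covariance of $\xi^A$ from some $P^-$ to some $P$ with $0\preceq P\preceq P^-$. On the range of $P^-$, choose coordinates $\eta_i$ in which $P^-$ is the identity and $P$ is diagonal with entries $p_i$. Send $\sqrt{1-p_i}\,\eta_i+\sqrt{p_i}\,\nu_i$ for each $i$, with independent standard normal $\nu_i$.

For the last claim, the variance of $x^\top\xi$ given $\F_{t-}$ is the minimum over $y\in\mathbb R$ of the variance of $yZ_{t+1}+x^\top(\xi+cZ_{t+1})$ given $\F_{t+1}$. This is at least $x^\top\Gamma x$.
\qed
\end{proof}

\subsection{A Bound for Arbitrary Messages}

For a general policy let $M_t=\E\,\Cov\bigl((Z_t,\dots,Z_1)\mid\F_t\bigr)$. By the Law of Total Variance,
\begin{equation}\label{eq:M}
bI\preceq M_t\preceq I,\qquad M_t\succeq0\oplus M_{t-1}.
\end{equation}
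Put $\sigma_t^2=\one^\top M_t\one$, $\gamma_t=(M_t\one)_0$ and $\tau_t^2=(M_t)_{00}$. These are the entries of $\E\,\Cov((U_t,Z_t)\mid\F_t)$, and $bt\le\sigma_t^2\le t$.

A non-Gaussian pair can have less mutual information than a Gaussian pair with the same covariance. The following proposition shows that the expert cannot profit from this.

\begin{proposition}\label{prop:gauss}
For all $h$ and $T$ there is a sequence of policies whose matrices converge to limits $M_1,\dots,M_T$ satisfying
\[
G_h(T)\ \ge\ \sum_{t=2}^T-\frac12\log\Bigl(1-\frac{\gamma_t^2}{\sigma_t^2\tau_t^2}\Bigr)\ \ge\ \sum_{t=2}^T\frac{\gamma_t^2}{2\sigma_t^2\tau_t^2}.
\]
\end{proposition}

\begin{proof}
For each $n$ take a policy $\F$ with $G(\F)\le G_h(T)+n^{-2}$. Pass to a subsequence along which the matrices converge. Run $n$ independent copies of the $n$th policy, and let $\mathcal J_t$ be the join of their $\sigma$-fields at time $t$.

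Fix an orthogonal $n\times n$ matrix with first row $n^{-1/2}\one^\top$, and apply it across the copies to every $A_i$ and every $B_i$. This gives $n$ new independent copies of the steps, which we mark by tildes. Define
\[
\tilde\F^j_t=\mathcal J_t\vee\sigma(\tilde U_t^i,\tilde Z_t^i:i<j).
\]
We claim that $\tilde\F^j$ is a policy for the $j$th new copy. It contains that copy's past steps. It grows as $t$ decreases, because all $\tilde Z^i_t$ are $\mathcal J_{t-1}$-measurable and $\tilde U^i_t=\tilde U^i_{t-1}+\tilde Z^i_t$. Finally, the signals of the original experts are linear combinations of those of the new ones. So the $j$th new expert can produce $\tilde\F_t^j$, using the other new copies and the original private variables as his private randomness.

Mutual information is additive over independent copies and unchanged by the rotation. By the chain rule,
\[
nI(U_t;Z_t\mid\F_t)=I(\tilde U_t^1,\dots,\tilde U_t^n;\tilde Z_t^1,\dots,\tilde Z_t^n\mid\mathcal J_t)\ge\sum_{j=1}^nI(\tilde U^j_t;\tilde Z^j_t\mid\tilde\F^j_t).
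\]
Summing over $t$ gives $nG(\F)\ge G(\tilde\F^1)+(n-1)G_h(T)$. Therefore
\begin{equation}\label{eq:first}
\sum_{t=2}^TI(\tilde U^1_t;\tilde Z^1_t\mid\mathcal J_t)=G(\tilde\F^1)\le G_h(T)+\frac1n .
\end{equation}

Given $\mathcal J_t$, the pair $(\tilde U_t^1,\tilde Z_t^1)$ is a normalized sum of $n$ independent vectors. Its conditional covariance is an average of $n$ i.i.d.\ random matrices. Their second moments are bounded uniformly in $n$, since $(U_t,Z_t)$ has a fixed normal distribution. So this covariance converges in probability to
$\bigl(\begin{smallmatrix}\sigma_t^2&\gamma_t\\ \gamma_t&\tau_t^2\end{smallmatrix}\bigr)$,
which is nonsingular for $t\ge2$ by \eqref{eq:M}. Likewise, the sum of the conditional centered fourth moments of the normalized summands has expectation $O(1/n)$.

Put the experiments for all $n$ on one probability space, and pass to a subsequence on which both convergences are almost sure. By Lyapunov's central limit theorem, the centered conditional law of the pair almost surely converges weakly to the normal law with that covariance. Mutual information is lower semicontinuous under weak convergence \cite{Posner}. Fatou's lemma, applied to \eqref{eq:first}, completes the proof.
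\qed
\end{proof}

\subsection{The Effect of Limited Foresight}

Let $h$ be finite and $t>h$. Put $\xi_t=(U_t,Z_t,\dots,Z_{t-h+1})$. The expert knows $\xi^A_t$, and $U_{t-h}=U_t-Z_t-\dots-Z_{t-h+1}$ is a function of $\xi_t$. We have
\begin{equation}\label{eq:exch}
Z_{t-h}=\frac{U_{t-h}}{t-h}+\nu_t,\qquad \nu_t\sim N\Bigl(0,\,1-\frac1{t-h}\Bigr)\ \text{ independent of }(\Ex_t,\xi_t).
\end{equation}
Indeed, $\nu_t$ is uncorrelated with $\sum_{i\le t-h}A_i$, with $\sum_{i\le t-h}B_i$, and with all components of index above $t-h$.

Consequently, if $\E\,\Cov(\xi_t\mid\F_t)=\bigl(\begin{smallmatrix}\sigma^2&g^\top\\ g&Q\end{smallmatrix}\bigr)$, then
\begin{equation}\label{eq:ext}
\E\,\Cov\bigl((\xi_t,Z_{t-h})\mid\F_t\bigr)=
\begin{pmatrix}\sigma^2&(g,\sigma^2/t)^\top\\ (g,\sigma^2/t)&Q\oplus1\end{pmatrix}+O\Bigl(\frac{1+|g|}{t}\Bigr),
\end{equation}
with a constant that depends only on $h$. The covariance relations that follow from \eqref{eq:exch}, like \eqref{eq:M}, pass to the limits in Proposition~\ref{prop:gauss}.

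As a check, let $h=0$. Then \eqref{eq:exch} gives $\gamma_t=\sigma_t^2/t$ and $\tau_t^2=\sigma_t^2/t^2+1-1/t$. The $t$th term in Proposition~\ref{prop:gauss} is $\frac12\log(1+\frac{\sigma_t^2}{t(t-1)})\ge\frac12\log\frac{t-q}{t-1}$, and announcing $Y_t$ attains this bound. So
\[
V_0(T)=\frac12\sum_{t=1}^T\log\frac t{t-q},
\]
which is exactly the reward of the truthful expert in \cite{BAM}.

\section{The Optimal Strategy with Finite Foresight}\label{sec:finite}

In this section $q$ and $1\le h<\infty$ are fixed, and implied constants may depend on them.

\subsection{The Angle of Foresight}

Suppose the expert wants to hold the market's covariance of the next $h$ steps at a constant value $Q$. Each period one step becomes public and a fresh one enters the window. This suggests the following definition.

\begin{definition}
A symmetric $h\times h$ matrix $Q$ is \emph{sustainable} if
\[
Q\succeq bI\qquad\text{and}\qquad K(Q):=(Q\oplus1)-(0\oplus Q)\succeq0 .
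\]
Its \emph{angle} is $\theta(Q)=\arccos\bigl((Q\one)_0/\sqrt{Q_{00}}\bigr)$. Let $\Theta_h=\Theta_h(q)$ be the largest angle of a sustainable matrix, let $\Theta_0=0$, and put
\[
\rho_h=\rho_h(q)=\sin^2\min\{\pi/2,\ \alpha+\Theta_h\}.
\]
\end{definition}

The next lemma shows that the angle is well defined. Let $k(z)=\sum_jk_jz^j$ be a polynomial whose coefficients are real vectors, of any finite dimension. Its \emph{Hankel norm} $\|k\|_*$ is the least constant such that
\[
\sum_{l\ge1}\Bigl|\sum_{i\ge0}c_ik_{i+l}\Bigr|^2\le\|k\|_*^2\sum_{i\ge0}|c_i|^2
\]
for all real, or equivalently all complex, sequences $c$. Call $k$ \emph{admissible} if $\deg k\le h$, $|k(z)|=1$ for $|z|=1$, and $\|k\|_*\le\sqrt q$.

\begin{lemma}\label{lem:poly}
The matrices $K(Q)$ with $Q$ sustainable are exactly the Gram matrices of the coefficients $k_0,\dots,k_h$ of admissible polynomials. Under this correspondence, $\theta(Q)$ is the angle between $k(0)$ and $k(1)$. Moreover $Q\preceq I$, and $Q\prec I$ if $K(Q)\succ0$.
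\end{lemma}

\begin{proof}
By telescoping, $K=K(Q)$ has trace $1$, and each of its other diagonals sums to $0$. Conversely, every symmetric $K$ with these sums equals $K(Q)$ for $Q_{ij}=\sum_{l\ge0}K_{i-l,j-l}$, where entries out of range are $0$. For a Gram matrix these sums say precisely that $|k|=1$ on the unit circle. They also give $(I-Q)_{ij}=\sum_{l\ge1}K_{i+l,j+l}$, that is,
\[
c^\top(I-Q)c=\sum_{l\ge1}\Bigl|\sum_ic_ik_{i+l}\Bigr|^2 .
\]
So $Q\succeq bI$ is equivalent to $\|k\|_*^2\le q$. The right side is nonnegative, and its $l=1$ term is positive if $K\succ0$ and $c\neq0$. Finally, $Q_{00}=|k(0)|^2$ and $(Q\one)_0=\sum_jK_{0j}=\langle k(0),k(1)\rangle$.
\qed
\end{proof}

The sustainable matrices thus form a compact convex set. It contains $I$, whose angle is $0$. The lemma also shows that $\Theta_h(q)$ is nondecreasing in $h$ and in $q$.

The expert can also control the covariance $g\in\mathbb R^h$ between $U_t$ and the next $h$ steps. Define
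\[
N(g,Q)=\begin{pmatrix}b&v^\top\\ v&K(Q)\end{pmatrix}\ \text{ with }\ v=(g,b)-(0,g),\qquad R(g,Q)=\frac{g_0}{\sqrt{bQ_{00}}}.
\]
Call $(g,Q)$ \emph{feasible} if $Q\succeq bI$ and $N(g,Q)\succeq0$, and \emph{strictly feasible} if both inequalities are strict.

\begin{lemma}\label{lem:angles}
The minimum of $R^2$ over feasible pairs is $1-\rho_h$. Strictly feasible pairs exist and are dense among the feasible ones. If $\alpha+\Theta_h>\pi/2$, some strictly feasible pair has $R=0$.
\end{lemma}

\begin{proof}
As $g$ varies, $v$ ranges over all vectors with sum $b$. Take $K$ diagonal, with positive entries $\kappa_0,\dots,\kappa_h$ of sum $1$ and $\kappa_0>b$, and take $v=b\kappa$. Then $Q\succ bI$ and $v^\top K^{-1}v=b^2<b$. This is a strictly feasible pair with $g_0>0$. Since $N$ is affine, mixing with this pair proves density.

For a feasible pair, $N$ is the Gram matrix of vectors $\sqrt b\,u,k_0,\dots,k_h$, where $|u|=1$ and $k$ is admissible. The condition $\sum_jv_j=b$ says that $\langle u,k(1)\rangle=\sqrt b=\cos\alpha$. Conversely, any such $u$ and $k$ give a feasible pair. In these terms $R$ is the cosine of the angle between $u$ and $k(0)$. That angle is at most $\alpha+\Theta_h$, so $R^2\ge1-\rho_h$.

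Now take $k$ with angle $\Theta_h$. In a plane containing $k(0)$ and $k(1)$, obtain $u$ by rotating $k(1)$ away from $k(0)$ through the angle $\alpha$. Then $R=\cos(\alpha+\Theta_h)$. This attains the bound if $\alpha+\Theta_h\le\pi/2$. Otherwise $g_0<0$, since $\alpha+\Theta_h<3\pi/2$, and a proper mixture with the pair of the first paragraph has $g_0=0$.
\qed
\end{proof}

\subsection{A Stationary Policy}

In the following policy the expert always holds back a reserve of information about the outcome, of constant variance $w$.

\begin{proposition}\label{prop:achieve}
If $(g,Q)$ is strictly feasible, then $G_h(T)\le\frac12R(g,Q)^2\log T+O(1)$, where the constant may depend on the pair.
\end{proposition}

\begin{proof}
Let
\[
\Gamma_t=\begin{pmatrix}bt+w&g^\top\\ g&Q\end{pmatrix},\qquad\text{and note that}\qquad
\Cov(\xi_t)=\begin{pmatrix}t&\one^\top\\ \one&I\end{pmatrix}.
\]
The difference $\Gamma_t-b\Cov(\xi_t)$ does not depend on $t$. Since $Q\succ bI$, we can fix $w$ so large that it is positive definite. Since $Q\prec I$ by Lemma~\ref{lem:poly}, we have $\Gamma_T\preceq\Cov(\xi_T)$ for large $T$. By Lemma~\ref{lem:message}, the first message can achieve $\Cov(\xi_T\mid\F_T)=\Gamma_T$.

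Suppose $\Cov(\xi_t\mid\F_t)=\Gamma_t$. By \eqref{eq:ext},
\[
\Cov\bigl((\xi_t,Z_{t-h})\mid\F_t\bigr)-\begin{pmatrix}b(t-1)+w&(0,g)^\top\\ (0,g)&0\oplus Q\end{pmatrix}=N(g,Q)+O(1/t).
\]
This is positive definite for all $t$ above a constant $t_0>h$. The subtracted matrix is $\Gamma_{t-1}$ with a zero row and column inserted at the position of $Z_t$, and $U_t=U_{t-1}+Z_t$. So by Lemma~\ref{lem:message} the next message can achieve $\Gamma_{t-1}$.

For $t>t_0$ the market's take in period $t$ is therefore
\[
-\frac12\log\Bigl(1-\frac{g_0^2}{(bt+w)Q_{00}}\Bigr)=\frac{R(g,Q)^2}{2t}+O(t^{-2}).
\]
The remaining periods contribute at most $\frac12\log(t_0/b)$.
\qed
\end{proof}

\subsection{No Policy Does Better}

A general policy may disclose in bursts, or keep a reserve of order $t$. We show that a suitable time average of its covariances is nevertheless almost feasible.

\begin{proposition}\label{prop:converse}
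$G_h(T)\ge\frac12(1-\rho_h)\log T-O(1)$.
\end{proposition}

\begin{proof}
Take the limits $M_t$ of Proposition~\ref{prop:gauss}. For $t\ge h$, let $Q_t$ be the leading $h\times h$ block of $M_t$, and let $g_t$ consist of the first $h$ entries of $M_t\one$. By Cauchy--Schwarz, $|g_t|=O(\sqrt t)$. For $t>h$ put $D_t=\sigma_t^2-\sigma_{t-1}^2\ge0$. By \eqref{eq:M} and \eqref{eq:ext},
\begin{equation}\label{eq:local}
\begin{pmatrix}D_t&v_t^\top\\ v_t&(Q_t\oplus1)-(0\oplus Q_{t-1})\end{pmatrix}\succeq-O(t^{-1/2})\,I,
\qquad v_t=(g_t,\sigma_t^2/t)-(0,g_{t-1}).
\end{equation}

Below, sums run over $h<t\le T$. Let $\beta_t=\sqrt{bt}/\sigma_t\le1$ and $L=\sum1/t=\log T+O(1)$. Define
\[
\bar g=\frac1L\sum\frac{\beta_tg_t}t,\qquad \bar Q=\frac1L\sum\frac{Q_t}t\succeq bI,\qquad \bar s=\frac1L\sum\frac{\beta_t\sigma_t^2}{t^2}\ge b .
\]
The last inequality holds because $\beta_t\sigma_t^2/t=\sqrt{b\sigma_t^2/t}\ge b$. Multiply the first row and column of \eqref{eq:local} by $\beta_t$, and average with weights $1/(tL)$. The error term averages to $O(1/L)$. We consider the three blocks in turn.

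\begin{itemize}
\item The corner becomes $\frac bL\sum D_t/\sigma_t^2\le\frac bL\log(\sigma_T^2/\sigma_h^2)\le b+O(1/L)$.

\item The lower block becomes $K(\bar Q)+O(1/L)$, since the $Q_t$ are bounded and the weights $1/t$ have bounded total variation.

\item The first column becomes $(\bar g,\bar s)-(0,\bar g)+O(1/L)$. To see this, write $\beta_t/t=\sqrt b\,(t\sigma_t^2)^{-1/2}$. We have $t\sigma_t^2\ge bt^2$ and $0\le t\sigma_t^2-(t-1)\sigma_{t-1}^2\le t(1+D_t)$. Hence
\[
\sum\Bigl|\frac{\beta_t}t-\frac{\beta_{t-1}}{t-1}\Bigr|\,|g_{t-1}|=O\Bigl(\sum(1+D_t)\,t^{-3/2}\Bigr)=O(1),
\]
where we summed by parts using $\sum_{t\le n}D_t\le n$. The two boundary terms that arise from shifting the index are also $O(1)$.
\end{itemize}

A positive semidefinite block matrix remains so if its corner is increased, or if its off-diagonal blocks are multiplied by a number in $[0,1]$. So $g'=(b/\bar s)\,\bar g$ satisfies
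\[
N(g',\bar Q)\succeq-O(1/L)\,I .
\]
In particular $g'$ is bounded. Mixing $(g',\bar Q)$ with a fixed strictly feasible pair, given weight $O(1/L)$, makes it feasible. The function $R^2$ is Lipschitz on bounded sets where $Q_{00}\ge b$. Lemma~\ref{lem:angles} therefore gives
\[
R(\bar g,\bar Q)^2\ge R(g',\bar Q)^2\ge1-\rho_h-O(1/L).
\]
Finally, by Proposition~\ref{prop:gauss} and the joint convexity of $x^2/y$,
\[
G_h(T)\ge\sum\frac1{2t}\cdot\frac{(\beta_t\gamma_t)^2}{b\,\tau_t^2}\ge\frac L2\,R(\bar g,\bar Q)^2\ge\frac{1-\rho_h}2\,L-O(1).
\]
\qed
\end{proof}

We can now state the main result for finite foresight.

\begin{theorem}\label{thm:share}
For every $q\in(0,1)$ and every finite $h$,
\[
\lim_{T\to\infty}\frac{V_h(T)}{\frac12\log T}=\rho_h(q)=\sin^2\min\Bigl\{\frac\pi2,\ \arcsin\sqrt q+\Theta_h(q)\Bigr\}.
\]
If $\arcsin\sqrt q+\Theta_h(q)>\pi/2$, then $V_h(T)=\frac12\log T+O(1)$.
\end{theorem}

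\begin{proof}
The case $h=0$ was checked in Section~\ref{sec:prelim}. For $h\ge1$, combine Propositions~\ref{prop:take}, \ref{prop:achieve} and~\ref{prop:converse} with Lemma~\ref{lem:angles}.
\qed
\end{proof}

\begin{corollary}\label{cor:one}
If $q\le\frac12$ then $V_1(T)=(2q(1-q)+o(1))\log T$. If $q>\frac12$ then $V_1(T)=\frac12\log T+O(1)$. For every $q\in(0,1)$, every $h\ge1$ and all large $T$, there is no equilibrium in which the expert announces his belief in every period.
\end{corollary}

\begin{proof}
For $h=1$ the sustainable matrices are the numbers $Q\in[b,1]$, and $\theta(Q)=\arccos\sqrt Q$. So $\Theta_1=\alpha$, and $\sin^22\alpha=4q(1-q)$. Against a Bayesian market, an expert who always announces his belief earns $V_0(T)$. Since $\rho_1>q$, this is less than $V_1(T)\le V_h(T)$ for large $T$. Now apply Proposition~\ref{prop:take}.
\qed
\end{proof}

\section{Experts of Low Quality}\label{sec:low}

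In this section $\eps=\sqrt q$. Unless stated otherwise, asymptotic notation refers to $\eps\to0$ and is uniform in $h$.

\subsection{Estimating the Angle}

Let $\lambda_j=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-z)^{-1/2}$, and put
\[
P(z)=\sum_{j<h}\lambda_jz^j,\qquad\Lambda_h=\sum_{j<h}\lambda_j^2 .
\]
By Wallis' inequalities, $\lambda_j^2\le1/(\pi j)$ for $j\ge1$, and $\Lambda_h=\frac1\pi\log h+O(1)$ for $h\ge1$.

We shall use Landau's theorem \cite{Landau}. It states that if $F=\sum F_jz^j$ is analytic and bounded by $1$ in the unit disc, then $|F_0+\dots+F_{h-1}|\le\Lambda_h$. Moreover, $F(z)=z^{h-1}P(1/z)/P(z)$ is a finite Blaschke product for which this sum equals $\Lambda_h$.

\begin{proposition}\label{prop:angle}
$\min\{\Theta_h,2\}=(1+o(1))\min\{\eps\Lambda_h,2\}$, uniformly in $h\ge1$.
\end{proposition}

We prove the two inequalities separately. Call $h$ \emph{short} if $\Lambda_h\le\eps^{-1/4}$, and \emph{long} otherwise. For long $h$ we have $\log h=(1+o(1))\pi\Lambda_h\ge\eps^{-1/4}$.

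\begin{lemma}\label{lem:upper}
$\Theta_h\le(1+o(1))\,\eps\Lambda_h$.
\end{lemma}

\begin{proof}
Let $k$ be admissible, and let $0\le r<1$. The sum $\sum_ir^ik_{i+l}$ is the coefficient of $z^{l-1}$ in $(k(z)-k(r))/(z-r)$. By Poisson's formula, the mean square of this polynomial on the circle is $(1-|k(r)|^2)/(1-r^2)$. The Hankel bound with $c_i=r^i$ therefore gives $|k(r)|^2\ge1-\eps^2$. So if two values of $k$ on $[0,1]$ are at distance $d=o(1)$, the angle between them is at most $(1+o(1))d$.

Next, let $c(z)=\sum c_iz^i$ and $F=c^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bilinear}
\Bigl|\sum_{j\ge0}F_jk_{j+1}\Bigr|=\Bigl|\sum_{l\ge0}c_l\sum_{i\ge0}c_ik_{i+l+1}\Bigr|\le\eps\sum_i|c_i|^2=\frac\eps{2\pi}\int_{|z|=1}|F(z)|\,|dz| .
\end{equation}
The first $h$ coefficients of $P^2$ equal $1$. So $c=P$ gives $|k(1)-k(0)|\le\eps\Lambda_h$, which settles short $h$.

For long $h$ we walk from $0$ to $1$ in stages. Let $r=\tanh x$ and $s=\tanh(x+\ell)$ with $x\ge0$ and $\ell>0$. The function
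\[
F(z)=\frac{s-r}{(1-rz)(1-sz)}
\]
has an analytic square root and has coefficients $s^{j+1}-r^{j+1}$. Put $y=\frac{s-r}{1-rs}=\tanh\ell$. The substitution $z=(\zeta+r)/(1+r\zeta)$ in \eqref{eq:bilinear} gives
\[
|k(s)-k(r)|\le\frac\eps{2\pi}\int_{|\zeta|=1}\frac{y\,|d\zeta|}{|1-y\zeta|}=\eps y\sum_j\lambda_j^2y^{2j}\le\eps\Bigl(1+\frac1\pi\log\cosh^2\ell\Bigr)\le\eps\Bigl(1+\frac{2\ell}\pi\Bigr).
\]
Divide the range $0\le x\le\frac12\log h$ into equal intervals whose length $\ell$ lies between $\frac12\eps^{-1/8}$ and $\eps^{-1/8}$. Put $r_h=\tanh(\frac12\log h)=\frac{h-1}{h+1}$. Adding angles, the angle between $k(0)$ and $k(r_h)$ is at most $(1+o(1))\frac\eps\pi\log h$.

For the last stage, \eqref{eq:bilinear} with $c(z)=1/(1-\zeta z)$ gives $|k'(\zeta)|\le\eps/(1-|\zeta|^2)$. Since $\deg k'<h$, the maximum principle for the reversed polynomial gives
\[
\max_{|z|\le1}|k'(z)|\le r_h^{-(h-1)}\max_{|z|=r_h}|k'(z)|\le\frac{e^2\eps}{1-r_h^2}.
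\]
Hence $|k(1)-k(r_h)|\le e^2\eps=o(\eps\Lambda_h)$.
\qed
\end{proof}

For the lower bound we use the easy half of Nehari's theorem:
\begin{equation}\label{eq:nehari}
\|k\|_*\le\sup_{|z|=1}|k(z)-\chi(z)|\quad\text{whenever $\chi$ has no Fourier coefficients of positive index.}
\end{equation}
It follows from Parseval's identity, because for $l\ge1$ the sum $\sum_ic_ik_{i+l}$ is the $l$th Fourier coefficient of $(k-\chi)\sum_ic_iz^{-i}$.

\begin{lemma}\label{lem:complete}
Let $0<\eta\le1$ and $\delta\le\eta^2/2$. Let $p$ be a real vector polynomial of degree at most $h$ with $\bigl||p|^2-(1-\eta^2)\bigr|\le\delta$ on the circle. Then there is a real scalar polynomial $a$ of degree at most $h$ such that $k=(a,p)$ has $|k|=1$ on the circle,
\[
\|k\|_*^2\le\|p\|_*^2+4\delta^2/\eta^2,\qquad\text{and}\qquad|a(x)-\eta|\le\delta/\eta\ \text{ for }0\le x\le1 .
\]
\end{lemma}

\begin{proof}
On the circle, $1-|p|^2$ is a strictly positive even trigonometric polynomial. By the Fej\'er--Riesz theorem it equals $|a|^2$, where $a$ is real, has degree at most $h$, has no zeros in the closed disc, and has $a(0)>0$. By the maximum and minimum principles, $\bigl||a|^2-\eta^2\bigr|\le\delta$ throughout the disc. This gives the bound on $a(x)$. Applying \eqref{eq:nehari} with $\chi=\eta^2/\bar a$ gives $\|a\|_*\le\delta/\min|a|\le2\delta/\eta$. Finally, $\|k\|_*^2\le\|a\|_*^2+\|p\|_*^2$.
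\qed
\end{proof}

\begin{lemma}\label{lem:lower}
If $\eps\Lambda_h\le2$, then $\Theta_h\ge(1-o(1))\,\eps\Lambda_h$.
\end{lemma}

\begin{proof}
Let $\eps'=\eps-\eps^{3/2}$. In both cases we construct $p$ with $\|p\|_*\le\eps'+O(\eps^3)$, and complete it by Lemma~\ref{lem:complete} with $\delta/\eta=\eps^{3/2}$. Then $\|k\|_*^2\le\eps^2-2\eps^{5/2}+O(\eps^3)$, so $k$ is admissible for small $\eps$.

\emph{Short $h$.} Let $F$ be Landau's extremal function, and let
\[
p(z)=\eps'\sum_{j=1}^hF_{h-j}z^j .
\]
This is the part of $\eps'z^hF(1/z)$ with positive index, so $\|p\|_*\le\eps'$ by \eqref{eq:nehari}. Landau's theorem, applied to rotations of $F$, gives $|p|^2\le\eps^2\Lambda_h^2\le\eps^{3/2}$ on the circle. Complete $p$ with $\eta=1$ and $\delta=\eps^{3/2}$. Then $k(0)=(a(0),0)$ and $k(1)=(a(1),\eps'\Lambda_h)$, with $a(0),a(1)>0$. The angle between them is $\arcsin(\eps'\Lambda_h)$.

\emph{Long $h$.} Now $\eps^{-1/4}\le\log h=O(1/\eps)$. Put
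\[
r=1-\frac1{\eps^2h},\qquad\psi(z)=\frac{\eps'}\pi\log\frac1{1-rz},\qquad\Phi=(\cos\psi,\sin\psi).
\]
Then $\psi(0)=0$ and $\psi(1)=\frac{\eps'}\pi\log(\eps^2h)=(1+o(1))\eps\Lambda_h$. In the disc $|z|<1/r$ we have $|\operatorname{Im}\psi|\le\eps'/2$, and therefore
\[
1\le|\Phi|^2=\cosh(2\operatorname{Im}\psi)\le\cosh\eps,\qquad|\Phi-\bar\Phi|=2|\sinh\operatorname{Im}\psi|\le\eps'+O(\eps^3).
\]
By Cauchy's estimate, the $j$th Taylor coefficient of $\Phi$ has length at most $2r^j$. So on the closed unit disc, $\Phi$ differs from its Taylor polynomial of degree $h$ by at most
\[
2r^h/(1-r)\le2he^{-1/\eps^2}=O(\eps^3).
\]
Let $p$ be $\sqrt{1-\eps}$ times this Taylor polynomial. By \eqref{eq:nehari} with $\chi=\sqrt{1-\eps}\,\bar\Phi$, we have $\|p\|_*\le\eps'+O(\eps^3)$. Also $\bigl||p|^2-(1-\eps)\bigr|\le\eps^2$ on the circle for small $\eps$. Complete $p$ with $\eta=\sqrt\eps$ and $\delta=\eps^2$.

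For $x\in\{0,1\}$, the value $k(x)$ is within $O(\eps^{3/2})$ of the unit vector $(\sqrt\eps,\sqrt{1-\eps}\,\Phi(x))$. Since $\psi(1)\le2+o(1)$, the angle between these two unit vectors is
\[
2\arcsin\Bigl(\sqrt{1-\eps}\,\sin\frac{\psi(1)}2\Bigr)=(1+o(1))\,\psi(1).
\]
The error $O(\eps^{3/2})$ is negligible, because $\eps\Lambda_h\ge\eps^{3/4}$.
\qed
\end{proof}

If $\eps\Lambda_h>2$, apply Lemma~\ref{lem:lower} to the largest $h'$ with $\eps\Lambda_{h'}\le2$. Then $\eps\Lambda_{h'}\ge2-\eps$ and $\Theta_h\ge\Theta_{h'}$. Together with Lemma~\ref{lem:upper}, this proves Proposition~\ref{prop:angle}.

\subsection{How Much Foresight Is Needed}

\begin{theorem}\label{thm:low}
As $q\to0$, uniformly in finite $h\ge0$,
\[
\rho_h(q)=(1+o(1))\sin^2\min\Bigl\{\frac\pi2,\ (1+\Lambda_h)\sqrt q\Bigr\}.
\]
For every fixed $q\in(0,1)$, some finite $h$ has $V_h(T)=\frac12\log T+O(1)$ as $T\to\infty$. The least foresight $h^*(q)$ with $\rho_h(q)=1$ satisfies
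\[
\lim_{q\to0}\sqrt q\,\log h^*(q)=\frac{\pi^2}2 .
\]
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:angle} and $\alpha=(1+o(1))\eps$. Next, if $\eps\log h\to x$, then $\min\{\Theta_h,2\}\to\min\{x/\pi,2\}$. Hence $\alpha+\Theta_h$ is eventually below $\pi/2$ if $x<\pi^2/2$, and eventually above it if $x>\pi^2/2$. Monotonicity in $h$ gives the last claim.

In particular, every small $q$ has a finite $h$ with $\alpha+\Theta_h(q)>\pi/2$. By monotonicity in $q$, so does every $q$. Theorem~\ref{thm:share} gives the second claim.
\qed
\end{proof}

For a weak expert, one period of foresight thus multiplies the reward by about $4$, and two periods by about $81/16$. For large $h$ the factor is about $(\log h)^2/\pi^2$, as long as $\sqrt q\log h$ is small.

\subsection{Unlimited Foresight}

\begin{theorem}\label{thm:infinite}
For every $q\in(0,1)$ the limit
\[
C(q)=\lim_{T\to\infty}\Bigl(\frac12\log\frac T{1-q}-V_\infty(T)\Bigr)
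\]
exists and is finite. Moreover $\lim_{q\to0}\sqrt q\,C(q)=\pi^2/8$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:take}, the expression in parentheses is $G_\infty(T)$. It is nondecreasing in $T$, because a policy for horizon $T+1$ restricts to one for horizon $T$ if $A_{T+1}$ and $B_{T+1}$ are treated as private randomness. It is bounded by Theorem~\ref{thm:low}, since $G_\infty(T)\le G_h(T)$. So $C(q)$ exists and is finite.

Let $\phi_n=\min\{\Theta_n,\pi/2\}$. By Proposition~\ref{prop:angle}, $\phi_n=\min\{\frac\eps\pi\log n,\frac\pi2\}+o(1)$ uniformly in $n$. Also, for small $\eps$, $\phi_n=\pi/2$ exactly once $\log n\ge6/\eps$. Both bounds below therefore reduce to Riemann sums for
\begin{equation}\label{eq:integral}
\frac12\int_0^{\pi^2/(2\eps)}\cos^2\frac{\eps y}\pi\,dy=\frac{\pi^2}{8\eps}.
\end{equation}

\emph{Lower bound.} Take the limits $M_t$ of Proposition~\ref{prop:gauss}, and put $x_t=\gamma_t^2/\tau_t^2$. For $n\le T$ let
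\[
Q=\frac1n\sum_{t=1}^nM_t\oplus I_{n-t}.
\]
By \eqref{eq:M}, $Q\succeq bI$ and
\[
nK(Q)=\sum_{t=2}^n\bigl(M_t-(0\oplus M_{t-1})\bigr)\oplus0\ +\ M_1\oplus(I-M_n)\ \succeq\ 0 .
\]
So $Q$ is sustainable with $h=n$. By Cauchy--Schwarz,
\[
\sum_{t\le n}x_t\ge\frac{(\sum_{t\le n}\gamma_t)^2}{\sum_{t\le n}\tau_t^2}=n\cos^2\theta(Q)\ge n\cos^2\phi_n .
\]
Since $\sigma_t^2\le t$ and $x_1\le1$, summation by parts gives
\[
G_\infty(T)\ge\sum_{t=2}^T\frac{x_t}{2t}\ge\frac12\sum_{n=1}^{T-1}\frac{\cos^2\phi_n}{n+1}-\frac12 .
\]
Letting $T\to\infty$ and using \eqref{eq:integral}, we get $C(q)\ge(1-o(1))\pi^2/(8\eps)$.

\emph{Upper bound.} We first describe a \emph{run} on a time interval $(n,n']$, with a window $h$ satisfying $1\le h\le n'-n$. Assume that no earlier message involves a step of index at most $n'$. By convexity and continuity, there is a sustainable $h\times h$ matrix $Q$ with angle exactly $\phi_h$.

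At each time $t=n',\dots,n+h$, the expert sends a Gaussian message about $A_t,\dots,A_{t-h+1}$ that brings the conditional covariance of $(Z_t,\dots,Z_{t-h+1})$ to $Q$. Lemma~\ref{lem:message} allows this at $t=n'$ because $bI\preceq Q\preceq I$. It allows it afterwards because the entering step is independent of everything before it, and $Q\oplus1\succeq0\oplus Q$. In the remaining periods of the run he sends nothing.

At the times with a message, $\Cov(U_t,Z_t\mid\F_t)=(Q\one)_0$, since the steps outside the window are untouched. The take in such a period is at most
\[
-\frac12\log\Bigl(1-\frac{\cos^2\phi_h}{bt}\Bigr).
\]
The steps of index at most $n$ remain independent of $\F_{n-}$. So the takes of the remaining periods telescope to at most $\frac12\log\frac{n+h}n\le\frac h{2n}$.

Now let $j_0=\lceil\log_2(1/\eps)\rceil$ and $h_j=\lfloor\eps2^j\rfloor$. Let $J=O(1/\eps)$ be the first $j\ge j_0$ with $\phi_{h_j}=\pi/2$, and let $T\ge2^{J+1}$. Make one run on $(2^J,T]$ with window $h_J$. It costs at most $\eps/2$. Then make a run on $(2^j,2^{j+1}]$ with window $h_j$, for $j=J-1,\dots,j_0$. Each costs at most $\frac{\log2}2\cos^2\phi_{h_j}+O(\eps)$. The last $2^{j_0}$ periods cost $O(\log(1/\eps))$. Since $\eps\log h_j=\eps j\log2+o(1)$, \eqref{eq:integral} gives
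\[
C(q)\le\frac{\log2}2\sum_{j=j_0}^{J-1}\cos^2\phi_{h_j}+O\Bigl(\log\frac1\eps\Bigr)=(1+o(1))\frac{\pi^2}{8\eps}.
\]
\qed
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Conclusions}

Two experts can hold identical beliefs about the outcome at all times and face identical prices, yet earn $\frac q2\log T$ and $\frac12\log T$ to leading order. So neither the reward nor the incentive to be truthful is determined by the joint distribution of prices, beliefs and outcome. A criterion for truthfulness with dynamic information, such as the one anticipated in \cite{BAM}, must also take into account what the expert knows about future public signals.

\subsection{Hiring an Expert}

It is suggested in \cite{BAM} that a market can hire an expert by offering him the logarithmic score. If he has foresight, this may cost about $1/q$ times as much as expected, with no gain in accuracy. Nor will a calibration check expose him. Under the policy of Proposition~\ref{prop:achieve}, each prediction is the correct distribution of the outcome given the public record. Outside the last few periods its variance is $(1-q)t+w$, against $(1-q)t$ for a truthful expert. A bounded reserve of information is enough to redirect an unbounded amount of score.

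\subsection{Open Questions}

We have a closed form for $\Theta_h(q)$ only when $h\le1$, and sharp asymptotics only as $q\to0$. We have determined the expert's reward in any equilibrium, but have not shown that an exact equilibrium exists for $h\ge1$. When $\alpha+\Theta_h\le\pi/2$ and $h\ge1$, our error term is only $o(\log T)$, because the reserve $w$ may grow as the pair $(g,Q)$ approaches the optimum. The simplest open case is $h=1$ and $q=\frac12$: does the market's take stay bounded?

\end{document}
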